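\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Transportation cost inequalities under weighted uniform metrics for stochastic reaction diffusion equations on $\R$ with random initial values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic reaction diffusion equations on $\R$ driven by space-time white noise, with a Lipschitz drift and a bounded, $L_\sigma$-Lipschitz diffusion coefficient $\sigma$. We ask whether Talagrand's inequality passes from the initial law to the law of the solution. For the metric of $C_{tem}$, and for the uniform norm with weight $e^{-\lambda|x|}$, it does so for all initial laws if and only if $\sigma$ is constant. For every non-constant $\sigma$, even the Poincar\'e inequality can be lost on every time interval. If the initial law satisfies Talagrand's inequality for the larger weight $e^{-\lambda|x|}\exp(c\log^{2/3}(e+|x|))$, then the solution satisfies it for the weight $e^{-\lambda|x|}$ on $[0,T]$ whenever $T<32c^3/(9L_\sigma^4)$. This time is optimal if both coefficients vanish at $0$ and are $C^2$ near $0$, and $|\sigma'(0)|=L_\sigma>0$.
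\end{abstract}

\section{Introduction}

For probability measures $\mu,\nu$ on a separable metric space $(E,d)$, put
\[
W_p(\nu,\mu)=\inf_\pi\Big(\iint d(x,y)^p\,\pi(\dd x,\dd y)\Big)^{1/p},
\qquad
H(\nu|\mu)=\int\log\frac{\dd\nu}{\dd\mu}\,\dd\nu .
\]
Here $\pi$ runs over the couplings of $\mu$ and $\nu$, and $H(\nu|\mu)=\infty$ unless $\nu\ll\mu$. The slope of a Lipschitz function $\Phi$ is $|\nabla\Phi|(x)=\limsup_{y\to x}|\Phi(y)-\Phi(x)|/d(x,y)$.

\begin{definition}
The measure $\mu$ satisfies Talagrand's inequality $\mathbf T_2$ for $d$ if, for some $C$,
\[
W_2(\nu,\mu)^2\le 2C\,H(\nu|\mu)\quad\text{for all }\nu .
\]
It satisfies the Poincar\'e inequality for $d$ if, for some $C$, $\operatorname{Var}_\mu(\Phi)\le C\int|\nabla\Phi|^2\dd\mu$ for all bounded Lipschitz $\Phi$.
\end{definition}

The first property implies the second \cite{OV}. We study both for the equation
\begin{equation}\label{spde}
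\partial_tu=\tfrac12\partial_x^2u+b(u)+\sigma(u)\dot W,\qquad t\ge0,\ x\in\R,
\end{equation}
where $\dot W$ is a space-time white noise, $b$ is Lipschitz, and $\sigma$ is bounded and Lipschitz. The initial value is random and independent of $W$. Our question is the following. \emph{If the initial law satisfies $\mathbf T_2$ for a weighted uniform metric, must the law of the solution satisfy $\mathbf T_2$ for that metric? If not, how much weight is lost?}

\medskip
The inequality $\mathbf T_2$ was proved for Gaussian measures by Talagrand \cite{T} and for diffusions by Djellout, Guillin and Wu \cite{DGW}. For \eqref{spde} on a bounded interval, with a deterministic initial value and the uniform metric, it is due to Khoshnevisan and Sarantsev \cite{KS} for additive noise and to Shang and Zhang \cite{SZ1} for multiplicative noise. Invariant measures are treated in \cite{SZ2}. Wang and Zhang \cite{WZ} showed that on a bounded interval the answer to our question is always yes.

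The closest work is that of Li, Shang and Zhang \cite{LSZ} on the whole line. They proved $\mathbf T_2$ on $C([0,T],C_{tem})$ for deterministic initial values. For random initial values they added a weighted $L^2$-metric to the metric of $C_{tem}$ \cite[Corollary 2.6]{LSZ}. They remarked, without proof, that the Lipschitz dependence on the initial value needed in \cite{WZ} does not hold in $C_{tem}$ alone \cite[Remark 6.2]{LSZ}. That dependence is only a sufficient condition, so the remark does not decide whether the inequality itself fails.

\medskip
We show that it fails for \emph{every} non-constant $\sigma$, however smooth and however close to a positive constant (Theorem \ref{th1}). We then show that a loss of weight $\exp(c\log^{2/3}|x|)$ restores the inequality up to an explicit time, and that this time is optimal for coefficients such as $b=0$, $\sigma=\sin$ (Theorem \ref{th2}).

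To disprove $\mathbf T_2$ it is not enough to show that two solutions driven by the same noise move apart, since all couplings have to be excluded. We use a Runge type approximation to find an initial value which keeps a large deviation path, most of the time, near a level where $(\sigma^2)'\ne0$. The adjoint equation along this path is then of Riccati type, and its solution can be made much larger at the initial time than at the final time. This yields a rare event which a small change of the initial value displaces by an arbitrarily large multiple of that change. On the whole line we can repeat the rare event in many distant places. A test function modelled on the correctors of periodic homogenization then contradicts the Poincar\'e inequality.

The constant in Theorem \ref{th2} comes from X.~Chen's asymptotics for the parabolic Anderson model \cite{C}. The exponent $2/3$ for that model was found by Conus, Joseph and Khoshnevisan \cite{CJK}.

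\medskip
Section 2 contains the setting and the results, and Section 3 the moment estimates. The two theorems are proved in Sections 4 and 5.

\medskip
Convention on constants. The letter $C$ denotes a finite constant which may depend on $b$ and $\sigma$ and may change from line to line. We write $\|\cdot\|_m$ for the norm of $L^m(\Omega)$.

\section{Statement of the main results}

For $\lambda>0$ and $f,g\in C(\R)$ let
\[
\varrho_\lambda(f,g)=\sup_{x}e^{-\lambda|x|}|f(x)-g(x)|,
\qquad
\varrho(f,g)=\sum_{n\ge1}2^{-n}\min\{1,\varrho_{1/n}(f,g)\}.
\]
The space $C_{tem}=\{f:\varrho_\lambda(f,0)<\infty\text{ for all }\lambda>0\}$ is Polish under $\varrho$. From now on $d$ denotes either $\varrho$ or one of the metrics $\varrho_\lambda$ on $C_{tem}$. On $C([0,T],C_{tem})$ we use
\[
d_T(v,v')=\sup_{t\le T}d(v(t),v'(t)).
\]
The hypotheses are those of \cite{LSZ}.
\begin{itemize}
\item[\bf(H1)] $|b(z)-b(z')|\le L_b|z-z'|$ for all $z,z'\in\R$.
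\item[\bf(H2)] $|\sigma(z)|\le K_\sigma$ and $|\sigma(z)-\sigma(z')|\le L_\sigma|z-z'|$ for all $z,z'\in\R$.
\end{itemize}
Let $p_t(x,y)$ be the kernel of the semigroup $P_t$ generated by $\frac12\partial_x^2$, and write
\begin{align*}
G[B](t,x)&=\int_0^t\!\!\int_\R p_{t-s}(x,y)B(s,y)\,\dd y\dd s,\\
G_W[S](t,x)&=\int_0^t\!\!\int_\R p_{t-s}(x,y)S(s,y)\,W(\dd s,\dd y).
\end{align*}
We use the following facts from Shiga \cite{S}. For $f\in C_{tem}$ the equation $u=P_tf+G[b(u)]+G_W[\sigma(u)]$ has a unique solution $u^f$ with paths in $C([0,T],C_{tem})$, and it is also the weak solution of \eqref{spde}. It satisfies $\sup_{t\le T,x}e^{-\theta|x|}\|u^f(t,x)\|_m<\infty$ for all $\theta>0$ and $m\ge2$. If $f\le g$, then $u^f\le u^g$ a.s.

Let $P^f$ be the law of $u^f$ on $C([0,T],C_{tem})$, and let $P^\mu=\int P^f\mu(\dd f)$.

\begin{proposition}[{\cite[Theorem 2.4 and its proof]{LSZ}}]\label{lsz}
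Under {\bf(H1)} and {\bf(H2)}, $P^f$ satisfies $\mathbf T_2$ for $d_T$, with a constant independent of $f\in C_{tem}$.
\end{proposition}

For a Lipschitz curve $\gamma:[0,1]\to C_{tem}$, let $\mu_\gamma$ be the image of Lebesgue measure under $\gamma$. This is a Lipschitz image of the standard Gaussian measure on $\R$. By \cite{T} and \cite[Lemma 2.1]{DGW}, it satisfies $\mathbf T_2$ for any metric in which $\gamma$ is Lipschitz.

\begin{theorem}\label{th1}
Assume {\bf(H1)} and {\bf(H2)}. Let $T>0$, and let $d=\varrho$ or $d=\varrho_\lambda$ with $\lambda>0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sigma$ is constant.
\item[(ii)] There is $C$ such that $W_2(P^f,P^g)\le C\,d(f,g)$ for all $f,g\in C_{tem}$.
\item[(iii)] $P^\mu$ satisfies $\mathbf T_2$ for $d_T$ whenever $\mu$ satisfies $\mathbf T_2$ for $d$.
\item[(iv)] $P^\mu$ satisfies the Poincar\'e inequality for $d_T$ whenever $\mu$ satisfies $\mathbf T_2$ for $d$.
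\end{itemize}
Moreover, if $\sigma$ is not constant, there is a $d$-Lipschitz curve $\gamma$ with $|\gamma(\xi)(x)|\le1+|x|$ such that $P^{\mu_\gamma}$ fails the Poincar\'e inequality for every $T>0$.
\end{theorem}

For $\lambda,c>0$ define
\[
\Lambda(x)=\exp\big(c\log^{2/3}(e+|x|)\big),
\qquad
\varrho_{\lambda,c}(f,g)=\sup_x\Lambda(x)e^{-\lambda|x|}|f(x)-g(x)| .
\]

\begin{theorem}\label{th2}
Assume {\bf(H1)} and {\bf(H2)} with $L_\sigma>0$. Let $\lambda,c>0$, $d=\varrho_\lambda$ and
\[
T_*=\frac{32\,c^3}{9L_\sigma^4}.
\]
\begin{itemize}
\item[(a)] If $T<T_*$, there is $C$ such that
\begin{equation}\label{lip}
\E\,d_T(u^f,u^g)^2\le C\varrho_{\lambda,c}(f,g)^2,\qquad f,g\in C_{tem},
\end{equation}
and $P^\mu$ satisfies $\mathbf T_2$ for $d_T$ whenever $\mu$ satisfies $\mathbf T_2$ for $\varrho_{\lambda,c}$.
\item[(b)] Suppose also that $b$ and $\sigma$ are $C^2$ near $0$, that $b(0)=\sigma(0)=0$, and that $|\sigma'(0)|=L_\sigma$. Then there is a $\varrho_{\lambda,c}$-Lipschitz curve $\gamma$ with $0\le\gamma(\xi)(x)\le1$ such that $P^{\mu_\gamma}$ fails the Poincar\'e inequality for $d_T$ for every $T>T_*$.
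\end{itemize}
\end{theorem}

\begin{remark}
In (b), a single solution satisfies $\mathbf T_2$ on $[0,T]$ for all $T<T_*$ and fails the Poincar\'e inequality for all $T>T_*$. We do not treat $T=T_*$. Nor do we determine the optimal loss of weight for other coefficients, for example for $\sigma$ bounded away from zero.
\end{remark}

We shall use two known arguments. We include their short proofs because our metrics are not all complete, and because the second is needed with two different metrics.

\begin{lemma}[cf.\ \cite{OV}]\label{poinc}
$\mathbf T_2$ implies the Poincar\'e inequality.
\end{lemma}
\begin{proof}
Let $\Phi$ be bounded, Lipschitz and centred, with variance $V>0$. For small $s>0$, the measure $\nu=(1+s\Phi)\mu$ has $H(\nu|\mu)\le s^2V$. Put $D_r(x)=\sup_{0<d(x,y)<r}|\Phi(y)-\Phi(x)|/d(x,y)$. Then
\[
\Phi(y)-\Phi(x)\le D_r(x)d(x,y)+r^{-1}\operatorname{Lip}(\Phi)\,d(x,y)^2 .
\]
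Integrating against couplings of $\mu$ and $\nu$ gives $sV\le\|D_r\|_{L^2(\mu)}\,s\sqrt{2CV}+O(s^2)$. Divide by $s$, let $s\to0$, and then let $r\to0$.
\end{proof}

\begin{lemma}[cf.\ {\cite[Theorem 2.1]{WZ}}]\label{split}
Assume {\bf(H1)} and {\bf(H2)}. Let $d_0$ be a continuous metric on $C_{tem}$ such that $W_2(P^f,P^g)\le Cd_0(f,g)$ for all $f,g$. If $\mu$ satisfies $\mathbf T_2$ for $d_0$, then $P^\mu$ satisfies $\mathbf T_2$ for $d_T$.
\end{lemma}
\begin{proof}
Disintegrate a law $Q$ on the path space according to the initial value: $Q=\int Q^f\nu(\dd f)$. The convexity of $W_2^2$ and Proposition \ref{lsz} give
\[
W_2(Q,P^\nu)^2\le C\!\int H(Q^f|P^f)\,\nu(\dd f),
\qquad
W_2(P^\nu,P^\mu)^2\le CW_2(\nu,\mu)^2\le CH(\nu|\mu).
\]
Conclude by the triangle inequality and $H(Q|P^\mu)=H(\nu|\mu)+\int H(Q^f|P^f)\nu(\dd f)$.
\end{proof}

\section{Moment estimates}

For $\theta\ge0$ we have the elementary bounds
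\begin{equation}\label{heat}
\int_\R p_t(x,y)e^{\theta|y|}\dd y\le2e^{\theta^2t/2}e^{\theta|x|},
\qquad
\int_\R p_t(x,y)^2e^{\theta|y|}\dd y\le\frac{e^{\theta^2t/4}}{\sqrt{\pi t}}\,e^{\theta|x|}.
\end{equation}
Fix $T,\theta>0$. For a random field $Y$ put $[Y]_m=\sup_{t\le T,\,x\in\R}e^{-\theta|x|}\|Y(t,x)\|_m$. The next lemma is of a standard kind. We shall also apply it with the origin moved to another point of $\R$.

\begin{lemma}\label{stab}
Let $w=P_tw_0+G[B]+G_W[S]$ be a continuous random field, where $w_0$ is deterministic and $B,S$ are predictable. For $R>0$ let $w^*=\sup_{t\le T,|x|\le R}|w(t,x)|$.
\begin{itemize}
\item[(i)] For all $m\ge32$, \ $\|w^*\|_m\le C_{T,\theta,R}\sqrt m\,\big(\varrho_\theta(w_0,0)+[B]_m+[S]_m\big)$.
\item[(ii)] If $[w]_{32}<\infty$ and $|B|+|S|\le L|w|+Y$ for a constant $L$ and a random field $Y$, then
$\E w^*\le C_{T,\theta,R,L}\big(\varrho_\theta(w_0,0)+[Y]_{32}\big)$.
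\end{itemize}
\end{lemma}
\begin{proof}
(i) The term $P_tw_0$ is bounded by \eqref{heat}. Let $z=(t,x)$ and $z'=(t',x')$ lie in $[0,T]\times[-R,R]$. Put $\Delta(s,y)=p_{t-s}(x,y)-p_{t'-s}(x',y)$, where $p_r=0$ for $r\le0$. The usual increment bound for the heat kernel gives $\iint\Delta^2\le C|z-z'|^{1/2}$, and \eqref{heat} gives $\iint\Delta^2e^{(4\theta+4)|y|}\le C$. By the Cauchy--Schwarz inequality,
\[
\iint\Delta^2e^{(2\theta+2)|y|}\le C|z-z'|^{1/4},
\qquad
\iint|\Delta|e^{\theta|y|}\le C|z-z'|^{1/8}.
\]
Use Minkowski's inequality and the Burkholder--Davis--Gundy inequality, whose constant in $L^m$ is $O(\sqrt m)$. They bound the increments of $G[B]+G_W[S]$ in $L^m$ by $C\sqrt m([B]_m+[S]_m)|z-z'|^{1/8}$. This field vanishes at $t=0$. Dyadic chaining gives (i), since $\sum_k4^{k/m}2^{-k/8}$ is bounded for $m\ge32$.

(ii) Let $n(t)=\sup_xe^{-2\theta|x|}\|w(t,x)\|_{32}^2$. The same two inequalities and \eqref{heat} give
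\[
n(t)\le C\big(\varrho_\theta(w_0,0)+[Y]_{32}\big)^2+C\int_0^t(t-s)^{-1/2}n(s)\,\dd s .
\]
Gronwall's lemma for this kernel yields $[w]_{32}\le C(\varrho_\theta(w_0,0)+[Y]_{32})$. Now apply (i).
\end{proof}

Let $Z\ge0$ solve the parabolic Anderson equation $\partial_tZ=\frac12\partial_x^2Z+L_\sigma Z\dot W$ with $Z(0,\cdot)=1$. It is stationary in $x$. By X.~Chen \cite[Section 3 and Theorem 1.7]{C},
\begin{align}
\lim_{m\to\infty}m^{-3}\log\E Z(T,0)^m&=L_\sigma^4T/24\qquad(m\in\mathbb N),\label{chen1}\\
\lim_{R\to\infty}(\log R)^{-2/3}\log\max_{|x|\le R}Z(T,x)&=\big(9L_\sigma^4T/32\big)^{1/3}\quad\text{a.s.}\label{chen2}
\end{align}
The norm $\|Z(t,0)\|_m$ is nondecreasing in $t$. This follows from Jensen's inequality, because the conditional expectation of $Z(t+s,0)$ given the noise after time $s$ has the law of $Z(t,0)$.

For $\alpha,\vartheta\in\R$, let $V_{\alpha,\vartheta}$ solve $\partial_tV=\frac12\partial_x^2V+\alpha V+L_\sigma V\dot W$ with $V(0,x)=e^{\vartheta x}$. We have
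\[
p_{t-s}(x,y)e^{\vartheta y+\vartheta^2s/2}=e^{\vartheta x+\vartheta^2t/2}p_{t-s}(x+\vartheta t,y+\vartheta s),
\]
and white noise is invariant under $(s,y)\mapsto(s,y+\vartheta s)$. Hence, as random fields,
\begin{equation}\label{shear}
V_{\alpha,\vartheta}(t,x)\overset{\rm law}{=}e^{\vartheta x+(\alpha+\vartheta^2/2)t}Z(t,x+\vartheta t).
\end{equation}

The next lemma is a version, for differences of solutions, of the moment comparison of Joseph, Khoshnevisan and Mueller \cite[Theorem 2.6]{JKM}.

\begin{lemma}\label{sharp}
Assume {\bf(H1)} and {\bf(H2)}. For all integers $m\ge32$ and all $f,g\in C_{tem}$,
\[
\Big\|\sup_{t\le T,\,|x|\le1}|u^f(t,x)-u^g(t,x)|\Big\|_m\le C_{T,\theta}\sqrt m\,\|Z(T,0)\|_m\,\varrho_\theta(f,g).
\]
\end{lemma}
\begin{proof}
Both solutions lie between $u^{f\wedge g}$ and $u^{f\vee g}$, so we may assume $f\ge g$ and $f\ne g$. Then $w=(u^f-u^g)/\varrho_\theta(f,g)$ is nonnegative. It has the form in Lemma \ref{stab}, with $|B|\le L_bw$, $|S|\le L_\sigma w$ and $w_0\le e^{\theta|x|}$. Let $V=V_{L_b,\theta}+V_{L_b,-\theta}$, so that $w_0\le V(0,\cdot)$.

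For $\mathbf x\in\R^m$ put $\mathcal M_w(t,\mathbf x)=\E\prod_iw(t,x_i)$. Apply It\^o's formula to the product of the nonnegative semimartingales
\[
s\mapsto P_{t-s}w(s)(x_i)=P_tw_0(x_i)+\int_0^s\!\!\int_\R p_{t-r}(x_i,y)\big(B\,\dd y\dd r+S\,W(\dd r,\dd y)\big),\quad s\le t,
\]
and take expectations. This gives $\mathcal M_w\le\prod_iP_tw_0(x_i)+\mathcal K\mathcal M_w$, where
\[
\mathcal K\mathcal M(t,\mathbf x)=\int_0^t\!\!\int_{\R^m}\prod_kp_{t-s}(x_k,y_k)\Big(mL_b+L_\sigma^2\sum_{i<j}\delta_0(y_i-y_j)\Big)\mathcal M(s,\mathbf y)\,\dd\mathbf y\dd s .
\]
For $V$ the same relation holds with equality. The operator $\mathcal K$ is positive, so by \eqref{heat} the bounded function $n(t)=\sup_{\mathbf x}e^{-\theta\sum_i|x_i|}(\mathcal M_w-\mathcal M_V)^+(t,\mathbf x)$ satisfies
\[
n(t)\le C_m\int_0^t(t-s)^{-1/2}n(s)\,\dd s .
\]
Therefore $n=0$. Together with \eqref{shear} this gives $[w]_m\le[V]_m\le C_{T,\theta}\|Z(T,0)\|_m$. Lemma \ref{stab}(i) completes the proof.
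\end{proof}

\section{Proof of Theorem \ref{th1}}

Suppose that $\sigma$ is constant. The stochastic integrals in $u^f-u^g$ cancel, so \eqref{heat} and Gronwall's lemma give $\sup_{t\le T}\varrho_\lambda(u^f(t),u^g(t))\le C_{\lambda,T}\varrho_\lambda(f,g)$ a.s. The constant is bounded for $\lambda\le1$, so (ii) holds for both choices of $d$. Lemmas \ref{split} and \ref{poinc} give (ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

It remains to prove the last assertion of the theorem, which contains (iv)$\Rightarrow$(i). We begin with the fact that solutions of the heat equation are dense for convergence in measure. It belongs to the Runge theory of the heat equation \cite{J,EGP}, and in one dimension it has a short direct proof.

\begin{lemma}\label{runge}
Let $\Pi=[0,1]\times[-\ell,\ell]$ and $\varphi\in C(\Pi)$. Then
\[
\inf_{f\in C_c(\R)}\iint_\Pi\min\{1,|P_tf(x)-\varphi(t,x)|\}\,\dd x\dd t=0 .
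\]
\end{lemma}
\begin{proof}
We may assume that $\varphi$ is a polynomial. Choose finitely many short disjoint closed intervals $I_i\subset[0,1]$ of total length close to $1$, and points $t_i\in I_i$. The polynomial
\[
v_i(t,x)=\sum_{k\ge0}\frac{(t-t_i)^k}{2^kk!}\,\partial_x^{2k}\varphi(t_i,x)
\]
solves $\partial_tv=\frac12\partial_x^2v$, and $|v_i-\varphi|\le C_{\varphi,\ell}|I_i|$ on $I_i\times[-\ell,\ell]$.

The polynomial solutions of this equation are exactly the functions
\begin{equation}\label{side}
v(t,x)=\sum_{k\ge0}2^k\Big(\alpha^{(k)}(t)\frac{x^{2k}}{(2k)!}+\beta^{(k)}(t)\frac{x^{2k+1}}{(2k+1)!}\Big)
\end{equation}
with polynomials $\alpha,\beta$. Let $\alpha_i,\beta_i$ correspond to $v_i$. Take $r>0$ such that the closed $r$-neighbourhoods of the $I_i$ in $\mathbb C$ are disjoint. Their union has connected complement. By the classical Runge theorem, for any $\epsilon>0$ there are polynomials $\alpha,\beta$ within $\epsilon$ of $\alpha_i,\beta_i$ on the $i$-th neighbourhood, for every $i$. By Cauchy's estimates, the function \eqref{side} satisfies
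\[
|v-v_i|\le\epsilon(1+\ell)\sum_{k\ge0}\frac{k!}{(2k)!}\Big(\frac{2\ell^2}{r}\Big)^k\quad\text{on }I_i\times[-\ell,\ell].
\]
The series converges, so $\operatorname{Re}v$ is as close to $\varphi$ in measure as we wish. Finally, $\operatorname{Re}v(t,\cdot)=P_t\operatorname{Re}v(0,\cdot)$, and cutting off $\operatorname{Re}v(0,\cdot)$ far from the origin changes this arbitrarily little on $\Pi$.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{cell}
Assume {\bf(H1)} and {\bf(H2)}, with $\sigma$ not constant. Let $A\ge1$ and $t_0>0$. There are $\eta>0$, functions $f,g\in C_c(\R)$ with $|f-g|\le\eta\one_{[-1,1]}$, and a functional $F:C([0,t_0]\times[-1,1])\to[0,1]$ which is $1$-Lipschitz for the uniform norm, such that
\[
\Prob\big(F(u^f)\le\eta\big)>\Prob\big(F(u^g)\le A\eta\big).
\]
\end{proposition}
\begin{proof}
The function $a=\sigma^2$ is bounded, Lipschitz and not constant. Hence it has a derivative $a'(z_*)=2\kappa\ne0$ at some point $z_*$.

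\smallskip
\emph{Step 1: a test function.} For $\ell\ge2$ take a smooth $\chi:\R\to[0,1]$ supported in $(-\ell,\ell)$ and equal to $1$ on $[-\ell+1,\ell-1]$, with $\chi''$ bounded independently of $\ell$. Put
\[
q(t,x)=\frac{\chi(x)}{\kappa\,(t+\frac1{8A})},
\qquad
\tilde q=\partial_tq+\tfrac12\partial_x^2q+\kappa q^2,
\qquad
m_0=\int_\R|q(0,x)|\,\dd x .
\]
The function $\tilde q$ vanishes unless $\ell-1\le|x|\le\ell$, and it is bounded independently of $\ell$. Also $\int|q(1,x)|\dd x\le m_0/(8A)$, and $m_0\to\infty$ as $\ell\to\infty$. We can therefore fix $\ell$ such that, with $\Pi=[0,1]\times[-\ell,\ell]$,
\begin{equation}\label{resid}
\int_\R|q(1,x)|\,\dd x+\iint_\Pi|\tilde q|\le\frac{m_0}{4A}.
\end{equation}
Let $|\cdot|_\Pi$ be the uniform norm on $\Pi$. Define a continuous functional on $C(\Pi)$ by
\[
J(v)=\int(qv)(1,x)\,\dd x-\int(qv)(0,x)\,\dd x-\iint_\Pi v\,\big(\partial_tq+\tfrac12\partial_x^2q\big)-\frac12\iint_\Pi a(v)q^2 .
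\]

\emph{Step 2: a path which stays near $z_*$.} For $f_0\in C_c(\R)$, let $\bar u$ be the bounded continuous solution of $\bar u=P_tf_0+G[a(\bar u)q]$ on $[0,1]\times\R$. With $\varphi=z_*-a(z_*)G[q]$ we have
\[
\bar u-z_*=(P_tf_0-\varphi)+G\big[(a(\bar u)-a(z_*))q\big].
\]
Since $|a(z)-a(z_*)|\le C\min\{1,|z-z_*|\}$, the function $n(t)=\int_{-\ell}^\ell\min\{1,|\bar u(t,x)-z_*|\}\dd x$ satisfies
\[
n(t)\le\int_{-\ell}^\ell\min\{1,|P_tf_0-\varphi|\}\,\dd x+C\int_0^tn(s)\,\dd s ,
\]
with $C$ independent of $f_0$. By Gronwall's lemma and Lemma \ref{runge}, the choice of $f_0$ can make $\int_0^1n(t)\dd t$ arbitrarily small.

Put $\mathcal R(z,z')=a(z')-a(z)-2\kappa(z'-z)$. By differentiability at $z_*$, we can choose $\eta\in(0,1/A)$ such that
\[
|\mathcal R(z,z')|\iint_\Pi q^2\le\frac{\eta m_0}4\qquad\text{if }|z-z_*|\le\eta,\ |z'-z|\le A\eta .
\]
For all $z,z'$ we have $|\mathcal R(z,z')|\le2\operatorname{Lip}(a)|z'-z|$. Having fixed $\eta$, choose $f_0$ such that
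\[
A\operatorname{Lip}(a)\iint_\Pi q^2\one_{\{|\bar u-z_*|>\eta\}}\le\frac{m_0}8 .
\]
Then $\frac12\iint_\Pi|\mathcal R(\bar u,v)|q^2\le\eta m_0/4$ whenever $|v-\bar u|_\Pi\le A\eta$.

Take $g_0\in C_c(\R)$ with $g_0=f_0-\eta\operatorname{sgn}\kappa$ on $[-\ell,\ell]$ and $|g_0-f_0|\le\eta\one_{[-\ell-1,\ell+1]}$. Suppose that $v(0,\cdot)=g_0$ on $[-\ell,\ell]$ and $|v-\bar u|_\Pi\le A\eta$. Since $q$ has the sign of $\kappa$, the last estimate and \eqref{resid} give
\begin{align}
J(v)-J(\bar u)&=\eta m_0+\int\big(q\,(v-\bar u)\big)(1,x)\,\dd x-\iint_\Pi(v-\bar u)\,\tilde q-\frac12\iint_\Pi\mathcal R(\bar u,v)q^2\notag\\
&\ge\eta m_0/2 .\label{gap}
\end{align}

\emph{Step 3: small scales.} We use the change of measure of Freidlin--Wentzell theory. For $\delta\in(0,1)$ and $h\in\{f_0,g_0\}$, let $U^h(t,x)=u^{h(\cdot/\delta)}(\delta^2t,\delta x)$. For a rescaled white noise $W_\delta$,
\[
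\partial_tU^h=\tfrac12\partial_x^2U^h+\delta^2b(U^h)+\sqrt\delta\,\sigma(U^h)\dot W_\delta,\qquad U^h(0)=h .
\]
Testing this equation against $q$ shows that
\begin{align*}
\mathcal E^h&:=\exp\Big(\frac1{\sqrt\delta}\iint_\Pi q\,\sigma(U^h)\,\dd W_\delta-\frac1{2\delta}\iint_\Pi a(U^h)q^2\Big)\\
&\phantom{:}=\exp\Big(\frac{J(U^h)}\delta-\delta\iint_\Pi q\,b(U^h)\Big).
\end{align*}
Since $\sigma$ is bounded, $\mathcal E^h$ has mean $1$ and moments of all orders. On the event $|U^h-\bar u|_\Pi\le1$, the last integral is bounded independently of $\delta$. So $\E\mathcal E^{g_0}=1$ and \eqref{gap} imply
\begin{equation}\label{upper}
\Prob\big(|U^{g_0}-\bar u|_\Pi\le A\eta\big)\le\exp\Big(-\frac{J(\bar u)+\eta m_0/2}\delta+C\delta\Big).
\end{equation}

By Girsanov's theorem, under $\mathbb Q=\mathcal E^{f_0}\Prob$ the equation for $U^{f_0}$ acquires the drift $a(U^{f_0})q$. Thus Lemma \ref{stab}(ii) applies under $\mathbb Q$ to $w=U^{f_0}-\bar u$, with $w_0=0$, $Y=C\sqrt\delta$ and $L$ independent of $\delta$. It gives $\E^{\mathbb Q}|U^{f_0}-\bar u|_\Pi\le C\sqrt\delta$. Since $J$ is continuous, for small $\delta$ the event
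\[
\big\{|U^{f_0}-\bar u|_\Pi\le\eta,\ \ J(U^{f_0})\le J(\bar u)+\eta m_0/4\big\}
\]
has $\mathbb Q$-probability at least $1/2$. Bounding $\mathcal E^{f_0}$ from above on this event, we get
\begin{equation}\label{lower}
\Prob\big(|U^{f_0}-\bar u|_\Pi\le\eta\big)\ge\frac12\exp\Big(-\frac{J(\bar u)+\eta m_0/4}\delta-C\delta\Big).
\end{equation}
Fix $\delta$ so small that the right side of \eqref{lower} exceeds that of \eqref{upper}, that $\delta^2\le t_0$, and that $\delta(\ell+1)\le1$. Since $A\eta<1$, the proposition holds with
\[
f=f_0(\cdot/\delta),\qquad g=g_0(\cdot/\delta),\qquad F(v)=\min\{1,|v(\delta^2\cdot,\delta\cdot)-\bar u|_\Pi\}.\qedhere
\]
\end{proof}

We need three properties of $d$. If $d=\varrho_\lambda$, let $\omega(x)=e^{-\lambda|x|}$ and $K=e^\lambda$. If $d=\varrho$, let $\omega(x)=\sum_n2^{-n}e^{-|x|/n}$ and $K=e$. In both cases $\omega(0)=1$ and $\omega(x)\to0$ as $x\to\infty$.
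\begin{itemize}
\item[(M1)] $d(f,g)\ge\omega(x)\min\{1,|f(x)-g(x)|\}$ for every $x$.
\item[(M2)] $\omega(x)\le K\omega(y)$ if $|x-y|\le1$.
\item[(M3)] Given $R$, for all large $x$ and all $h$ supported in $[x,x+R]$, we have $d(h,0)\le2\sup\omega|h|$.
\end{itemize}
Only (M3) for $d=\varrho$ needs a comment. In that case $d(h,0)\le\omega(x)\sup|h|$. Each single term of the series for $\omega(x)$ is $o(\omega(x))$ as $x\to\infty$, so $\omega(x+R)/\omega(x)\to1$.

For the rest of the paper, $r:\R\to[0,1]$ is the continuous $1$-periodic function which equals $0$ on $[0,\frac14]$, equals $1$ on $[\frac12,\frac34]$, and is linear on the two remaining quarters of $[0,1]$. It is $4$-Lipschitz.

\medskip
\noindent{\bf Completion of the proof of Theorem \ref{th1}.}
Let $\sigma$ be non-constant. For each $n\ge1$ set $A=4^n$, and take $\eta,f,g,F$ from Proposition \ref{cell} with $A+2$ in place of $A$ and with $t_0=1/n$. In Steps 1 and 2 we fix $n$ and suppress it in the notation. Put $f_s=f+r(s)(g-f)$, and let $\pi_s$ be the law of $F(u^{f_s})$.

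\smallskip
\emph{Step 1: a corrector.} Let $\psi$ be smooth and nonincreasing, with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. Let $\beta$ be smooth and supported in $(0,\frac34)$, nondecreasing on $[0,\frac14]$, equal to $1$ on $[\frac14,\frac12]$, and nonincreasing on $[\frac12,\frac34]$. Define
\[
k(s,z)=\beta(s)\,\psi(z/\eta-As),\qquad s\in[0,1],
\]
and extend it periodically in $s$. Then $k$ is smooth, $0\le k\le1$, and for $s\in[0,1]$
\[
\partial_sk=\beta'(s)\,\psi(z/\eta-As)+A\eta\,|\partial_zk| .
\]
On $[0,\frac14]$ we have $f_s=f$ and $\psi(z/\eta-As)\ge\one_{\{z\le\eta\}}$. On $[\frac12,\frac34]$ we have $f_s=g$ and $\psi(z/\eta-As)\le\one_{\{z\le(A+2)\eta\}}$. Write $\langle\cdot\rangle$ for the integral against $\pi_s(\dd z)\dd s$ on $[0,1]^2$. Then
\[
\big\langle\beta'(s)\psi(z/\eta-As)\big\rangle\ge\Prob\big(F(u^f)\le\eta\big)-\Prob\big(F(u^g)\le(A+2)\eta\big)>0,
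\]
and consequently
\begin{equation}\label{M}
M:=\langle\partial_sk\rangle>A\eta\,\langle|\partial_zk|\rangle\ge0 .
\end{equation}
For $\mathbf s\in\R^N$ and $\mathbf z\in[0,1]^N$ define
\begin{align*}
\Gamma(\mathbf s,\mathbf z)&=\Big|1-\frac1{NM}\sum_{j=1}^N\partial_sk(s_j,z_j)\Big|+\frac{K\sqrt A\,\eta}{NM}\sum_{j=1}^N|\partial_zk(s_j,z_j)|,\\
\mathcal G(\mathbf s)&=\int\Gamma(\mathbf s,\mathbf z)^2\prod_{j=1}^N\pi_{s_j}(\dd z_j).
\end{align*}
Suppose that the pairs $(s_j,z_j)$ are independent with law $\pi_s(\dd z)\dd s$. By the law of large numbers and \eqref{M}, $\Gamma$ converges boundedly, as $N\to\infty$, to a constant not exceeding $K/\sqrt A$. Fix $N$ such that
\begin{equation}\label{torus}
\int_{[0,1]^N}\mathcal G(\mathbf s)\,\dd\mathbf s<2K^2/A .
\end{equation}

\emph{Step 2: decoupling.} Let $D\ge1$ be such that $f$ and $g$ are supported in $(-D,D)$. Take points $x_j=x_1+2(j-1)D$ for $j\le N$, and put $F_j(v)=F(v(\cdot,x_j+\cdot))$. Suppose that $h\in C_{tem}$ and $\mathbf s\in\R^N$ satisfy, for every $j$,
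\begin{equation}\label{adm}
h(x_j+y)=f_{s_j}(y)\ \text{ for }|y|\le D,
\qquad
|h(x_j+y)|\le|y|\ \text{ for }|y|>D .
\end{equation}
We claim that for all large $D$, uniformly in $x_1$, $\mathbf s$ and $h$,
\begin{equation}\label{dec}
\E\,\Gamma\big(\mathbf s,F_1(u^h),\dots,F_N(u^h)\big)^2\le\mathcal G(\mathbf s)+1/A .
\end{equation}

We localize the noise, in the spirit of \cite{CJK}. Let $v_j$ solve \eqref{spde} with initial value $f_{s_j}(\cdot-x_j)$ and with the noise multiplied by $\one_{\{|x-x_j|<D\}}$. By Picard iteration, $v_j$ is a function of the noise in this strip, so the $v_j$ are independent. Apply Lemma \ref{stab}(ii), centred at $x_j$ and with $\theta=1$, to $u^h-v_j$. The initial difference has norm at most $De^{-D}$, and we can take $Y=K_\sigma\one_{\{|x-x_j|\ge D\}}$. Hence
\[
\E|F_j(u^h)-F_j(v_j)|\le CDe^{-D}.
\]
The same bound holds with $h$ replaced by $f_{s_j}(\cdot-x_j)$. So the law of $F_j(v_j)$ is within $W_1$-distance $CDe^{-D}$ of $\pi_{s_j}$. By independence, the law of $(F_j(u^h))_{j\le N}$ is within $W_1$-distance $CNDe^{-D}$ of $\bigotimes_j\pi_{s_j}$. The function $\Gamma^2$ is Lipschitz in $\mathbf z$, uniformly in $\mathbf s$, and does not depend on $D$. This proves \eqref{dec}.

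\smallskip
\emph{Step 3: the curve.} We restore the index $n$. Choose a nondecreasing sequence $D_n$, large enough for Step 2, with $D_n\ge1+\sup|f_n|+\sup|g_n|$. We choose the points $x_{n,j}=x_{n,1}+2(j-1)D_n$, $j\le N_n$, by induction on $n$. Take $x_{n,1}\ge x_{n-1,N_{n-1}}+2D_n$, with the convention $x_{0,N_0}=1$. Take it so large that (M3) applies to $[x_{n,1}-1,x_{n,N_n}+1]$ and that
\begin{equation}\label{eps}
\epsilon_{n,j}:=2^n\eta_n\,\omega(x_{n,j})\le M_n/12\qquad\text{for all }j\le N_n .
\end{equation}
For phases $\phi_{n,j}\in[0,1]$ put $s_{n,j}(\xi)=\xi/\epsilon_{n,j}+\phi_{n,j}$ and $\mathbf s_n=(s_{n,j})_j$. The function $\mathcal G_n$ is $1$-periodic in each variable. Averaging over the phases and using \eqref{torus}, we can choose them so that
\begin{equation}\label{phase}
\int_0^1\mathcal G_n(\mathbf s_n(\xi))\,\dd\xi\le2K^24^{-n}.
\end{equation}
Define
\[
\gamma(\xi)(x)=\xi(1-|x|)^++\sum_{n\ge1}\sum_{j\le N_n}\big(f_n+r(s_{n,j}(\xi))(g_n-f_n)\big)(x-x_{n,j}).
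\]
The terms have disjoint supports. Those of the $n$-th group are bounded by $D_n$, and they are supported at distance at least $D_n$ from $0$ and from the centres of all earlier groups. It follows that $|\gamma(\xi)(x)|\le1+|x|$. Since $D_n$ is nondecreasing, it also follows that $h=\gamma(\xi)$ and $\mathbf s=\mathbf s_n(\xi)$ satisfy \eqref{adm} for every $n$.

The term $(n,j)$ of $\gamma(\xi)-\gamma(\xi')$ is supported in $[x_{n,j}-1,x_{n,j}+1]$. It is bounded by
\[
4\eta_n|\xi-\xi'|/\epsilon_{n,j}=4\cdot2^{-n}|\xi-\xi'|/\omega(x_{n,j}).
\]
By (M2) and (M3), the $n$-th group contributes at most $8K2^{-n}|\xi-\xi'|$ to $d(\gamma(\xi),\gamma(\xi'))$. Thus $\gamma$ is $(1+8K)$-Lipschitz.

\smallskip
\emph{Step 4: the test functions.} Let $T>0$ and $n\ge1/T$. For a path $v$ put
\begin{equation}\label{X}
X(v)=\min\{1,v(0,0)^+\}.
\end{equation}
By (M1), $X$ is $1$-Lipschitz for $d_T$, and $X(u^{\gamma(\xi)})=\xi$. By (M1) and (M2), $F_{n,j}$ is Lipschitz with constant $K/\omega(x_{n,j})$. Hence
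\[
\Phi_n=X-\frac1{N_nM_n}\sum_{j\le N_n}\epsilon_{n,j}\,k_n\big(s_{n,j}(X),F_{n,j}\big)
\]
is bounded and Lipschitz. By \eqref{eps}, $|\Phi_n-X|\le1/12$. Under $P^{\mu_\gamma}$ the variable $X$ is uniform on $[0,1]$, so
\[
\operatorname{Var}_{P^{\mu_\gamma}}(\Phi_n)\ge\big(12^{-1/2}-12^{-1}\big)^2>1/25 .
\]
On the other hand, the chain rule and the definition of $\epsilon_{n,j}$ give
\[
|\nabla\Phi_n|\le\Gamma_n\big(\mathbf s_n(X),F_{n,1},\dots,F_{n,N_n}\big).
\]
By \eqref{dec} and \eqref{phase},
\[
\int|\nabla\Phi_n|^2\,\dd P^{\mu_\gamma}\le(2K^2+1)4^{-n}\longrightarrow0 .
\]
So $P^{\mu_\gamma}$ fails the Poincar\'e inequality. \qed

\section{Proof of Theorem \ref{th2}}

\noindent{\bf Proof of (a).} Let $\Delta=\varrho_{\lambda,c}(f,g)>0$ and $h(x)=e^{\lambda|x|}/\Lambda(x)$. The function $\log h$ is Lipschitz with constant $\theta=\lambda+c$. Hence $|f(x)-g(x)|\le\Delta\,h(j)e^{\theta|x-j|}$ for every $j\in\mathbb Z$. Put
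\[
Y_j=\frac1{\Delta\,h(j)}\sup_{t\le T,\,|x-j|\le1}|u^f(t,x)-u^g(t,x)| .
\]
By Lemma \ref{sharp}, centred at $j$, and by \eqref{chen1},
\[
\E Y_j^m\le(C\sqrt m)^m\,\E Z(T,0)^m=\exp\big(L_\sigma^4Tm^3/24+o(m^3)\big),\qquad m\ge32 .
\]
The right side does not depend on $j$, $f$ or $g$. Set
\[
l_j=\log(e+|j|),\qquad\tau=\Big(\frac{8c}{L_\sigma^4T}\Big)^{1/2},\qquad m_j=\max\{32,\lceil\tau l_j^{1/3}\rceil\}.
\]
We have $L_\sigma^4T\tau^3/24-c\tau=-2c\tau/3=-\sqrt{T_*/T}$. Therefore
\[
\E\big(Y_j/\Lambda(j)\big)^{m_j}\le\exp\Big(-\big(\sqrt{T_*/T}+o(1)\big)\,l_j\Big)\qquad\text{as }|j|\to\infty .
\]
These bounds are summable over $j$ when $T<T_*$. Since $y^2\le1+y^m$ for $y\ge0$ and $m\ge2$,
\[
d_T(u^f,u^g)^2\le e^{2\lambda}\Delta^2\sup_j\big(Y_j/\Lambda(j)\big)^2\le e^{2\lambda}\Delta^2\Big(1+\sum_j\big(Y_j/\Lambda(j)\big)^{m_j}\Big).
\]
Taking expectations proves \eqref{lip}. The second assertion follows from Lemma \ref{split} with $d_0=\varrho_{\lambda,c}$. \qed

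\medskip
\noindent{\bf Proof of (b).} Replacing $(\sigma,W)$ by $(-\sigma,-W)$ if necessary, we assume $\sigma'(0)=L_\sigma$. The hypotheses imply
\begin{equation}\label{quad}
|b(z)-b'(0)z|+|\sigma(z)-L_\sigma z|\le Cz^2,\qquad z\in\R .
\end{equation}

\emph{Step 1: the curve.} Let $R_n=10^n$ and $\epsilon_n=e^{-10\lambda R_n}$. Take continuous functions $\chi_n$ with $\one_{[2R_n,6R_n]}\le\chi_n\le\one_{[R_n,7R_n]}$, and define
\[
\gamma(\xi)(x)=\xi(1-|x|)^++\sum_{n\ge1}\alpha_n(\xi)\chi_n(x)e^{\lambda x},
\qquad
\alpha_n(\xi)=\frac{\epsilon_n\,r(\xi/\epsilon_n)}{\Lambda(7R_n)} .
\]
The terms have disjoint supports. Hence $0\le\gamma(\xi)\le1$, and $\gamma$ is Lipschitz for $\varrho_{\lambda,c}$ with constant $\max\{4,\Lambda(1)\}$.

\smallskip
\emph{Step 2: linearization.} Fix $T>T_*$. Let $I_n=[3R_n,5R_n]$, $V=V_{b'(0),\lambda}$ and $w=u^{\gamma(\xi)}-\alpha_n(\xi)V$. We apply Lemma \ref{stab}(ii) to $w$, centred at a point $x_0\in I_n$ and with $\theta=11\lambda$.

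The initial value $w_0$ vanishes for $|x-x_0|\le R_n$ and is bounded by $2e^{\lambda|x-x_0|}$. So $|w_0(x)|\le2\epsilon_ne^{\theta|x-x_0|}$. By \eqref{quad} we can take $Y=C\epsilon_n^2V^2$, and \eqref{shear} gives
\[
\|Y(t,x)\|_{32}\le C\epsilon_n^2e^{2\lambda x}\le C\epsilon_ne^{2\lambda|x-x_0|}.
\]
Hence $\E\sup_{|x-x_0|\le1}|w(T,x)|\le C\epsilon_n$, uniformly in $n$, $\xi$ and $x_0\in I_n$. Define
\[
F_n(v)=\frac1{\epsilon_n}\max_{x\in I_n}e^{-\lambda x}|v(T,x)|,
\qquad
\mathcal Z_n=\frac1{\Lambda(7R_n)}\max_{x\in I_n}e^{-\lambda x}V(T,x).
\]
Covering $I_n$ by $R_n$ intervals of length $2$, we obtain
\begin{equation}\label{linear}
\sup_{\xi\in[0,1]}\E\big|F_n(u^{\gamma(\xi)})-r(\xi/\epsilon_n)\mathcal Z_n\big|\le CR_ne^{-3\lambda R_n}\longrightarrow0 .
\end{equation}
By \eqref{shear}, the stationarity of $Z$ and \eqref{chen2},
\[
(\log R_n)^{-2/3}\log\mathcal Z_n\longrightarrow c\big((T/T_*)^{1/3}-1\big)>0\quad\text{in probability}.
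\]
In particular $\mathcal Z_n\to\infty$ in probability.

\smallskip
\emph{Step 3: the test functions.} Choose continuous $1$-periodic functions $\zeta_0,\zeta_1\ge0$ of mean $1$ such that $\zeta_0=0$ outside $\{r=1\}$ and $\zeta_1=0$ outside $\{r=0\}$. The functions $S_{n,i}(\xi)=\int_0^\xi\zeta_i(s/\epsilon_n)\,\dd s$ satisfy $|S_{n,i}(\xi)-\xi|\le\epsilon_n$. For $A\ge1$, and with $X$ as in \eqref{X}, put
\[
\Theta_n=\min\{1,F_n/A\},
\qquad
\Phi_n=(1-\Theta_n)S_{n,0}(X)+\Theta_nS_{n,1}(X).
\]
Then $\Phi_n$ is bounded and Lipschitz, and $|\Phi_n-X|\le\epsilon_n$. So its variance under $P^{\mu_\gamma}$ tends to $1/12$. The function $\Theta_n$ has Lipschitz constant at most $1/(A\epsilon_n)$ for $d_T$, and therefore
\[
|\nabla\Phi_n|\le(1-\Theta_n)\,\zeta_0(X/\epsilon_n)+\Theta_n\,\zeta_1(X/\epsilon_n)+2/A .
\]
By \eqref{linear} and $\mathcal Z_n\to\infty$, the variable $\Theta_n(u^{\gamma(\xi)})$ tends to $1$ in probability, uniformly over those $\xi$ with $r(\xi/\epsilon_n)=1$. By \eqref{linear} it tends to $0$, uniformly over those $\xi$ with $r(\xi/\epsilon_n)=0$. The first two terms on the right are bounded, so they tend to $0$ in $L^2(P^{\mu_\gamma})$. Thus
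\[
\limsup_{n\to\infty}\int|\nabla\Phi_n|^2\,\dd P^{\mu_\gamma}\le4/A^2 .
\]
Since $A$ is arbitrary, $P^{\mu_\gamma}$ fails the Poincar\'e inequality. \qed

\end{document}
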